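\documentclass[reprint,amssymb,notitlepage,aps,prl]{revtex4-1}
\usepackage{amsmath}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Superadditivity with Limited Entanglement Assistance\\ for Channels with a Single Output Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Channels with a qubit output were recently shown to have a strongly additive classical capacity. We ask whether this survives limited entanglement assistance, and we show that it does not. For a family of very noisy random channels with a large input and one output qubit, we find the asymptotic form of the one-use and two-use trade-off curves at large assistance rate $P$. Inputs entangled across two uses reach, with $P$ ebits per use, a rate that product encodings cannot reach with $(2-\delta)P$. Here $\delta>0$ is arbitrary, $P$ is large, and the noise level and input dimension are chosen after both. Some measurements with three outcomes show the same separation, and none with two outcomes does. The output dimension therefore places no limit on the number of ebits saved by entangling channel uses. In contrast, an environment of dimension $|E|$ limits the saving to $\log|E|$ ebits per use.
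\end{abstract}
\maketitle

The capacity of a classical channel is determined by a single use of it. For a quantum channel, the corresponding quantity is the Holevo information~\cite{Holevo98,Schumacher97}, and it can fall short of the capacity, because inputs entangled across several uses may perform better~\cite{Hastings09}. This superadditivity disappears when the sender and the receiver share unlimited entanglement~\cite{Bennett02}. Between these two cases lies Shor's trade-off curve, which gives the capacity with $P$ ebits of assistance per use~\cite{Shor04}.

Zhu, Zhuang and Shor showed that this curve can be superadditive in its interior while being additive at both ends~\cite{Zhu17}; see also Ref.~\cite{Zhu19}. Their channel has a switch that selects either a classical channel or a counterexample of Hastings' type. The classical branch hides the superadditivity at $P=0$, and assistance uncovers it. A related result, the failure of tensorization for the contraction of relative entropy, is also derived from Hastings' counterexample~\cite{Cao26}. Such constructions inherit the output of a channel that is already superadditive without assistance. The smallest such outputs that we know of occupy five qubits~\cite{Fang26,Cheng26}.

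This route cannot reach a single qubit. Adesso and Fang~\cite{Adesso26} and Goel~\cite{Goel26} recently proved that the Holevo information of any channel with a qubit output or a qubit environment is strongly additive, that is, additive with every partner channel. The same holds for a qubit input~\cite{Zhen26}. It is then natural to ask whether a qubit output also makes the rest of the trade-off curve additive, or at least limits how much entanglement can be saved by coding across uses.

Here we show that it does neither. With one output qubit, entangling pairs of uses can save almost half of an arbitrarily large supply of ebits. The proof uses no counterexample to unassisted additivity. A small environment, on the other hand, does limit the saving.

We first fix notation. Channels are finite dimensional, $\log$ is to base 2, and $S$ is the von Neumann entropy. For a channel $\Phi$ from $A$ to $B$, the 1-shot capacity with assistance $P$ is
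\begin{equation}
\C^{(1)}_P(\Phi)=\max_{S(R|X)\le P} I(XR;B).
\end{equation}
The maximum is over ensembles of pure states of $RA$ with classical label $X$, where Bob holds $R$. This is Shor's rate for product encodings. It is concave and nondecreasing in $P$. The $n$-shot capacity is $\C^{(n)}_P(\Phi)=\C^{(1)}_{nP}(\Phi^{\otimes n})/n$, and the capacity is $\C_P=\sup_n\C^{(n)}_P$~\cite{Shor04}.

Our channel is built from three independent Haar-random real orthogonal $d\times d$ matrices $U_1,U_2,U_3$. With $\sigma_a$ the Pauli matrices and $0<\epsilon<1/3$, let
\begin{align}
O_a&=\begin{pmatrix}0&U_a\\U_a^T&0\end{pmatrix},\label{eq:O}\\
\N_\epsilon(\rho)&=\frac12\Big(I+\epsilon\sum_{a=1}^3\tr(O_a\rho)\,\sigma_a\Big).
\end{align}
Each $O_a$ is a real symmetric involution. The channel can be implemented by picking $a$ at random, measuring $O_a$, and preparing $(I\pm3\epsilon\sigma_a)/2$. It is therefore entanglement breaking, which is a second reason for its Holevo information to be strongly additive~\cite{Shor02}.

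Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function, and put
\begin{equation}
\kappa=24-32\ln2,\qquad K=\frac{\kappa\zeta^3}{27\ln2}=1.24\ldots
\end{equation}

\begin{theorem}\label{thm:main}
(Main Theorem) For every $\delta\in(0,1)$ and every sufficiently large $P$, there is an $\epsilon_0>0$ such that the following holds with probability tending to one as $d\to\infty$. For all $0<\epsilon\le\epsilon_0$ and $n\in\{1,2\}$,
\begin{equation}\label{eq:curve}
\frac{(1-\delta)K}{(nP)^2}\le1-\frac{\C^{(n)}_P(\N_\epsilon)}{2\epsilon^2}\le\frac{(1+\delta)K}{(nP)^2},
\end{equation}
and
\begin{equation}\label{eq:sep}
\C^{(2)}_P(\N_\epsilon)>\C^{(1)}_{(2-\delta)P}(\N_\epsilon).
\end{equation}
\end{theorem}

The difference between the two rates in Eq.~(\ref{eq:sep}) is small. The large quantity is the entanglement: product encodings need more than $(1-\delta)P$ additional ebits per use to catch up. We give no explicit bound on $d$.

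The output can also be classical.

\begin{theorem}\label{thm:three}
For every $\delta\in(0,1)$ and every sufficiently large $P$, there is a measurement channel $\mathcal M$ with three outcomes such that $\C^{(2)}_P(\mathcal M)>\C^{(1)}_{(2-\delta)P}(\mathcal M)$.
\end{theorem}

The following elementary bounds show how far such examples can go.

\begin{theorem}\label{thm:limits}
Let $\Phi$ have output $B$ and environment $E$, and let $P\ge0$.

(a) $\C_P(\Phi)\le\C^{(1)}_{P+\log|E|}(\Phi)$.

(b) $\C^{(2)}_P(\Phi)\le\C^{(1)}_{2P+\log|B|}(\Phi)$. If $\Phi$ is entanglement breaking, then $\C^{(2)}_P(\Phi)\le\C^{(1)}_{2P}(\Phi)$.

(c) If $\Phi$ is a measurement with two outcomes, then $\C_P(\Phi)=\C^{(1)}_0(\Phi)$.
\end{theorem}

Thus the factor two is optimal for two uses at large $P$, and three outcomes are the minimum. Output and environment enter the unassisted theorem of Ref.~\cite{Adesso26} symmetrically, but assistance separates them. A qubit environment allows a saving of at most one ebit per use, while a qubit output allows any amount.

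The idea behind the example is as follows. Let $\Gamma=\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, with generators $s_1,s_2,s_3$. Any three Hermitian involutions define a unitary representation of $\Gamma$ by $\pi(s_a)=O_a$. Suppose that Bob's share holds a superposition of words $g\in\Gamma$, and that the input is $\pi(g)$ applied to a fixed state. The observable $O_a$ adds or removes a letter at the left end of $g$. Bob predicts it best when the length of $g$ is spread over a wide range. A range of width $\ell$ costs of order $\ell$ ebits and misses the limiting rate by a fraction of order $\ell^{-2}$.

Now take the fixed state to be maximally entangled across two inputs, as in Refs.~\cite{Hayden08,Hastings09}. The observables of the second use then act at the right end of the same word, so one word serves both uses. Most of the work is to prove that no single-use state does appreciably better than such a word.

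We next state three lemmas and deduce the main theorem, and then construct the measurement. The lemmas and Theorem~\ref{thm:limits} are proved in the Supplemental Material.

The first lemma reduces very noisy channels to a quadratic functional. Let
\begin{equation}\label{eq:m}
m(x,y)=\frac{xy\ln(x/y)}{x-y}=\int_0^1\frac{xy\,ds}{sx+(1-s)y},
\end{equation}
extended continuously to $x,y\ge0$. For a Hermitian $O$ and a positive operator $\rho=\sum_ix_i\ket i\bra i$, define
\begin{equation}
G(O;\rho)=\sum_{i,j}|\bra iO\ket j|^2\,m(x_i,x_j).
\end{equation}
Given observables $O_a$ on $A$, write $\G(\rho)=\sum_aG(O_a;\rho)$. For a state of $A^{\otimes n}$, write $\G_i(\rho)$ for the same sum with the $O_a$ acting on the $i$th factor.

\begin{lemma}\label{lem:weak}
Let $O_a$ be finitely many Hermitian operators on $A$. Let $F_a$ be traceless Hermitian $b\times b$ matrices with $\tr F_aF_{a'}=b\,\delta_{aa'}$. Put $M=\sum_a\|O_a\|\|F_a\|$ and, for $0<\epsilon M<1$, define the channel
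\[
\Phi(\rho)=\frac1b\Big(I+\epsilon\sum_a\tr(O_a\rho)F_a\Big).
\]

(a) If $\lambda\ge0$ and $\G(\rho)\le\gamma+\lambda[S(\rho)-P]$ for all states $\rho$, then
\[
\C^{(1)}_P(\Phi)\le\frac{\epsilon^2}{2\ln2}\,\frac{\gamma}{1-\epsilon M}.
\]

(b) Let $n\in\{1,2\}$, and let $\rho$ be a state of $A^{\otimes n}$ in which each $O_a$ has mean zero on each factor. If $S(\rho)\le nP$ and $\G_i(\rho)\ge\gamma$ for all $i$, then
\[
\C^{(n)}_P(\Phi)\ge\frac{\epsilon^2}{2\ln2}\Big[\frac{\gamma}{1+\epsilon M}-\epsilon^2M^4\Big].
\]
\end{lemma}

The second lemma evaluates the encoding by words. It holds for all involutions, in every dimension.

\begin{lemma}\label{lem:word}
For every $\delta>0$ and every sufficiently large $Q$, there is a finitely supported distribution $q$ on $\Gamma$ with the following property. Let $O_1,O_2,O_3$ be Hermitian involutions on $A$. Let $\Omega$ be a state of $A$, or a state of $A^{\otimes2}$ that commutes with each $O_a\otimes O_a$. With $\pi(g)$ acting on the first factor, the state $\rho=\sum_gq(g)\pi(g)\Omega\pi(g)^\dagger$ satisfies $S(\rho)\le Q+S(\Omega)$ and, for each factor $i$,
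\[
\G_i(\rho)\ge4\ln2\,\Big[1-\frac{(1+\delta)K}{Q^2}\Big].
\]
\end{lemma}

The third lemma is the matching converse. Let $\pi_{\rm reg}$ be the left regular representation of $\Gamma$. Call a sequence of triples of finite-dimensional Hermitian involutions \emph{tempered} if its representations $\pi_k$ satisfy
\begin{equation}
\limsup_{k\to\infty}\|\pi_k(z)\|\le\|\pi_{\rm reg}(z)\|\quad\text{for all }z\in\mathbb C[\Gamma].
\end{equation}

\begin{lemma}\label{lem:tree}
For every $\delta\in(0,1)$ and every sufficiently large $P$, there is a $\lambda>0$ such that all but finitely many triples of any tempered sequence satisfy, for all states $\rho$,
\[
\G(\rho)\le4\ln2\,\Big[1-\frac{(1-\delta)K}{P^2}\Big]+\lambda[S(\rho)-P].
\]
\end{lemma}

{\bf Proof of main theorem---}We use strong convergence of random matrices, a familiar tool in unassisted additivity problems~\cite{Belinschi16}. Collins and Male~\cite{Collins14} proved that, almost surely, the norm of every polynomial in $U_a,U_a^T$ converges as $d\to\infty$ to the norm of the same polynomial in the free generators $u_a,u_a^{-1}$, acting on $\ell^2(\mathbb F_3)$. This gives a $*$-homomorphism from $C^*_r(\mathbb F_3)$ to $\prod_dM_d/\bigoplus_dM_d$. It is completely contractive, so the upper bound on norms also holds for matrix coefficients.

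Replace $U_a$ by $u_a$ in Eq.~(\ref{eq:O}). The resulting operators permute the basis indexed by $\{0,1\}\times\mathbb F_3$. A nonempty reduced word of $\Gamma$ multiplies the second coordinate by a word $u_a^{\pm1}u_{a'}^{\mp1}\cdots$ with distinct consecutive indices. The action is therefore free, and the representation is a multiple of $\pi_{\rm reg}$. Hence the triples in Eq.~(\ref{eq:O}) almost surely form a tempered sequence.

Lemma~\ref{lem:weak} applies to $\N_\epsilon$ with $F_a=\sigma_a$ and $M=3$. Use Lemma~\ref{lem:tree} with $\delta/2$, at $P$ and at $2P$. Together with Lemma~\ref{lem:weak}(a) and Theorem~\ref{thm:limits}(b), it gives, with probability tending to one,
\[
\frac{\C^{(n)}_P(\N_\epsilon)}{2\epsilon^2}\le\frac{\C^{(1)}_{nP}(\N_\epsilon)}{2\epsilon^2}\le1-\frac{(1-\delta/2)K}{(nP)^2}+O(\epsilon).
\]

For the lower bound, use Lemma~\ref{lem:word} with $\delta/2$ and $Q=nP$. If $n=1$, let $\Omega$ be a pure state in the first block of Eq.~(\ref{eq:O}). Then $\rho$ is block diagonal. If $n=2$, let $\Omega$ be the standard maximally entangled state, which is fixed by $O_a\otimes O_a$ because $O_a$ is real orthogonal. Then $\rho$ has maximally mixed marginals. In both cases the $O_a$ have mean zero, and Lemma~\ref{lem:weak}(b) gives
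\[
\frac{\C^{(n)}_P(\N_\epsilon)}{2\epsilon^2}\ge1-\frac{(1+\delta/2)K}{(nP)^2}-O(\epsilon).
\]
The $O(\epsilon)$ terms do not depend on $d$ or on the $U_a$, so Eq.~(\ref{eq:curve}) follows for small $\epsilon_0$.

Finally, choose $\delta'>0$ with
\begin{equation}\label{eq:delta}
\frac{1+\delta'}{4}<\frac{1-\delta'}{(2-\delta)^2}.
\end{equation}
Apply Eq.~(\ref{eq:curve}) with $\delta'$, for $n=2$ at $P$ and for $n=1$ at $(2-\delta)P$. This gives Eq.~(\ref{eq:sep}).

{\bf Construction of $\mathcal M$---}A measurement with three outcomes has room for only two observables in Lemma~\ref{lem:weak}. We place the three involutions in different blocks of one observable, and add terms that penalize coherence between the blocks.

Add a six-dimensional register with basis $\ket v$, $v\in S_3$. Let $t_1,t_2,t_3$ act on it by left multiplication with the three transpositions, and put
\[
\widetilde O_a=t_a\otimes O_a,\qquad J=\widetilde O_1+\widetilde O_2+\widetilde O_3.
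\]
Let $Z\ket v=\mathrm{sgn}(v)\ket v$. Let $D$ be diagonal in $v$, taking each of the values $-1,0,1$ once on the even permutations and once on the odd ones. For $L,\theta>0$ with $\theta L<1$, define the traceless observables
\begin{equation}
O'_1=Z\sqrt{I-\theta^2L^2D^2},\qquad O'_2=\theta(LD+J).
\end{equation}
Write $\widetilde\G$ and $\G'$ for the functionals of the $\widetilde O_a$ and of the $O'_a$.

\begin{lemma}\label{lem:pack}
(a) If a state of $n$ inputs is block diagonal in the label $v$ of the $i$th input, then $\G'_i=1+\theta^2\widetilde\G_i$ on that state.

(b) Fix the $O_a$, and suppose that $\widetilde\G(\rho)\le\gamma+\lambda[S(\rho)-P]$ for all states $\rho$. For every $\eta>0$ there are $L$ and $\theta$ such that, for all states $\rho$,
\[
\G'(\rho)\le1+\theta^2(\gamma+\eta)+\theta^2\lambda[S(\rho)-P].
\]
\end{lemma}

To prove Theorem~\ref{thm:three}, take $\delta'$ from Eq.~(\ref{eq:delta}), and put $P'=(2-\delta)P$ and $Q=2P-\log6$. For large $P$, the numbers
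\begin{align*}
\gamma_1&=4\ln2\,[1-(1-\delta')K/P'^2],\\
\gamma_2&=4\ln2\,[1-(1+\delta')K/Q^2]
\end{align*}
satisfy $\gamma_1<\gamma_2$. The triples $\widetilde O_a$ are almost surely tempered, since $\Gamma$ also acts freely on $S_3\times\{0,1\}\times\mathbb F_3$. Fix one that satisfies Lemma~\ref{lem:tree} for $\delta'$ and $P'$. Then fix $L$ and $\theta$ by Lemma~\ref{lem:pack}(b), applied at $P'$ with $\gamma=\gamma_1$ and $\eta<\gamma_2-\gamma_1$.

Let $\mathcal M$ be the channel of Lemma~\ref{lem:weak} for $O'_1,O'_2$, with $b=3$ and diagonal $F_1,F_2$. Its output is diagonal, so it is a measurement with three outcomes. By Lemma~\ref{lem:weak}(a), as $\epsilon\to0$,
\[
\C^{(1)}_{P'}(\mathcal M)\le\frac{\epsilon^2}{2\ln2}\,[1+\theta^2(\gamma_1+\eta)+O(\epsilon)].
\]
For two uses, let $\Omega$ be the product of $\frac16\sum_v\ket{vv}\bra{vv}$ with the maximally entangled state used above. It has entropy $\log6$ and commutes with $\widetilde O_a\otimes\widetilde O_a$. The state given by Lemma~\ref{lem:word} is block diagonal in both labels, has maximally mixed marginals, and has entropy at most $2P$. Lemmas~\ref{lem:pack}(a) and \ref{lem:weak}(b) give
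\[
\C^{(2)}_P(\mathcal M)\ge\frac{\epsilon^2}{2\ln2}\,[1+\theta^2\gamma_2-O(\epsilon)].
\]
Taking $\epsilon$ small proves Theorem~\ref{thm:three}.

{\em Conclusion.---}A qubit output forces additivity at both ends of the trade-off curve, but it does not bound the entanglement saved in between. The effect is stable under perturbation. Both sides of Eq.~(\ref{eq:sep}) are continuous in the channel, so the inequality holds on an open set of channels with a qubit output.

Two questions remain open. We do not know whether more than two uses of $\N_\epsilon$ save a larger factor. We also do not know whether a qubit input or a qubit environment makes the whole curve additive, although in the latter case Theorem~\ref{thm:limits}(a) leaves room for only one ebit per use.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
\large\textbf{Supplemental Material: Superadditivity with Limited Entanglement Assistance for Channels with a Single Output Qubit}
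\end{center}

\subsection{Properties of $m$}

By Eq.~(\ref{eq:m}), the function $m$ is symmetric, homogeneous of degree one, concave, and nondecreasing in each argument. The logarithmic mean dominates the geometric mean, so $m(x,y)\le\sqrt{xy}$. In particular $G(O;\rho)\le\tr\rho O^2$.

We use the parallel-sum identity that underlies the variational formulas of Refs.~\cite{Pusz75,Kosaki86}. For $x,y\ge0$ not both zero, $0<s<1$, and vectors $Y,Y'$ in a Hilbert space,
\begin{equation}\label{eq:parallel}
\frac{x\|Y\|^2}{1-s}+\frac{y\|Y'\|^2}{s}-\frac{xy\,\|Y+Y'\|^2}{sx+(1-s)y}
=\frac{\|sxY-(1-s)yY'\|^2}{s(1-s)[sx+(1-s)y]}.
\end{equation}
Applied to each matrix entry in an eigenbasis of $\rho$, it gives
\begin{equation}\label{eq:var}
G(O;\rho)=\int_0^1\min_Y\left[\frac{\tr\rho YY^\dagger}{1-s}+\frac{\tr\rho(O-Y)^\dagger(O-Y)}{s}\right]ds.
\end{equation}

For $r>0$, put $u=sr+1-s$ and $u'=s+(1-s)r$. Define $\mu(r)=m(r,1)=\int_0^1r\,ds/u$ and
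\begin{equation}
\alpha=\mu'(r)=\int_0^1\frac{1-s}{u^2}\,ds,\qquad
\beta=\mu(r)-r\mu'(r)=\int_0^1\frac{sr^2}{u^2}\,ds,\qquad
w=\frac{\mu(r)}{r+1}=\int_0^1\frac{sr}{uu'}\,ds.
\end{equation}
The last equality uses $u+u'=r+1$ and the symmetry $s\leftrightarrow1-s$. Given vectors $t,t'$, take $Y=(1-s)(t/u+rt'/u')$ and $Y'=s(rt/u+t'/u')$, so that $Y+Y'=t+t'$. Integrating Eq.~(\ref{eq:parallel}) over $s$ yields
\begin{align}
&(\alpha x+\beta y)\|t\|^2+(\beta x+\alpha y)\|t'\|^2+2w(x+y)\re\langle t,t'\rangle-m(x,y)\|t+t'\|^2\nonumber\\
&\qquad=\int_0^1\left\|\frac{x-ry}{u}\,t+\frac{rx-y}{u'}\,t'\right\|^2\frac{s(1-s)\,ds}{sx+(1-s)y}.\label{eq:sos}
\end{align}
We will also need the values
\begin{equation}\label{eq:values}
2\alpha(2)+\beta(2)=\mu(2)=2\ln2,\qquad
-\mu''(2)=2\int_0^1\frac{s(1-s)}{(1+s)^3}\,ds=\frac32-2\ln2=\frac{\kappa}{16}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:limits} in Main Text}

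\begin{proof}
(a) After the Stinespring isometry, an ensemble has rate $I(XR;B)=S(B)+S(B|EX)$ and entanglement cost $S(R|X)=S(BE|X)$. Refine each input state into pure states with label $X'$. Then $S(E|X)\ge S(E|XX')=S(B|XX')$, which gives the familiar bound $\C^{(1)}_P\le\C^{(1)}_0+P$. By concavity, the slope of $\C^{(1)}_P$ is at most one everywhere.

Take an optimal ensemble for $\C^{(n)}_P$. By strong subadditivity,
\[
\Delta=\sum_iS(B_i|E_iX)-S(B^n|E^nX)\ge0.
\]
Consider the $n$ ensembles of single-input marginals, each with its own purification. Their rates sum to at least $n\C^{(n)}_P+\Delta$, since $\sum_iS(B_i)\ge S(B^n)$. Their costs sum to
\[
S(B^n|E^nX)+\Delta+\sum_iS(E_i|X)\le nP+\Delta+n\log|E|.
\]
Concavity and the bound on the slope now give
\[
\C^{(n)}_P+\Delta/n\le\C^{(1)}_{P+\log|E|+\Delta/n}\le\C^{(1)}_{P+\log|E|}+\Delta/n.
\]

(b) Any ensemble of mixed states of $R'A$ satisfies $I(XR';B)\le\C^{(1)}_{S(R'|X)}$. Indeed, refining it into pure states cannot decrease the information or increase $S(R'|X)$. For two uses with $S(R|X)\le2P$, the chain rule gives
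\[
I(XR;B_1B_2)\le I(XR;B_1)+I(XRB_1;B_2)\le\C^{(1)}_{2P}+\C^{(1)}_{2P+\log|B|}.
\]
If $\Phi$ is entanglement breaking, then $B_1$ is prepared from a measurement outcome $Y_1$. The second term is then at most $I(XY_1R;B_2)\le\C^{(1)}_{2P}$, because $S(R|XY_1)\le2P$.

(c) The two measurement operators commute. Thus $\Phi$ is a measurement in their common eigenbasis, with outcome $Y$, followed by a classical channel. The sender can choose $Y$ directly, so this classical channel has capacity at most $\C^{(1)}_0$. Hence $I(XR;B^n)\le I(Y^n;B^n)\le n\C^{(1)}_0$. The reverse inequality $\C_P\ge\C^{(1)}_0$ is immediate.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weak} in Main Text}

\begin{proof}
The Choi matrix $(I+\epsilon\sum_aO_a^T\otimes F_a)/b$ is positive, so $\Phi$ is a channel. Let $R$ purify a state $\rho$ of $A^{\otimes n}$, and let the $O_a$ act on the $i$th factor. The state of $RB_i$ is $\tau+\epsilon W$, where
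\[
\tau=\rho^T\otimes I/b,\qquad W=\sqrt\tau\Big(\sum_aO_a^T\otimes F_a\Big)\sqrt\tau.
\]
We have $\tr_{B_i}W=0$ and $-M\tau\le W\le M\tau$. On the support of $\tau$, define
\[
\|W\|_\sigma^2=\int_0^\infty\tr\big[W(\sigma+z)^{-1}W(\sigma+z)^{-1}\big]\,dz.
\]
This expression is decreasing in $\sigma$ and homogeneous of degree $-1$ in $\sigma$. Evaluating it in an eigenbasis of $\rho^T$, and using $\tr F_aF_{a'}=b\,\delta_{aa'}$, gives $\|W\|_\tau^2=\G_i(\rho)$. Taylor's formula for the relative entropy reads
\[
\log b-S(B_i|R)=D(\tau+\epsilon W\|\tau)=\frac1{\ln2}\int_0^\epsilon(\epsilon-z)\,\|W\|^2_{\tau+zW}\,dz.
\]
Since $(1-\epsilon M)\tau\le\tau+zW\le(1+\epsilon M)\tau$, we obtain
\begin{equation}\label{eq:weak}
\frac{\epsilon^2}{2\ln2}\,\frac{\G_i(\rho)}{1+\epsilon M}\le\log b-S(B_i|R)\le\frac{\epsilon^2}{2\ln2}\,\frac{\G_i(\rho)}{1-\epsilon M}.
\end{equation}
Part (a) follows from $I(XR;B)\le\log b-S(B|RX)$ by averaging over the ensemble.

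For part (b), use the ensemble consisting of the single state $\rho$. Each output is maximally mixed, so the middle term of Eq.~(\ref{eq:weak}) is $I(R;B_i)$. This settles $n=1$. For $n=2$, strong subadditivity gives
\[
I(R;B_1B_2)\ge I(R;B_1)+I(R;B_2)-I(B_1;B_2).
\]
Since $\|F_a\|\ge1$, the last term satisfies
\[
I(B_1;B_2)\le\log\big(b^2\tr\rho_{B_1B_2}^2\big)=\log\Big(1+\epsilon^4\sum_{a,a'}[\tr\rho\,(O_a\otimes O_{a'})]^2\Big)\le\frac{\epsilon^4M^4}{\ln2}.
\]
Dividing by two proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:word} in Main Text}

\begin{proof}
Write $\Omega_g=\pi(g)\Omega\pi(g)^\dagger$. The entropy of a mixture satisfies $S(\rho)\le H(q)+S(\Omega)$.

Let $O$ be $O_a$ on the first factor, so that $O\Omega_gO=\Omega_{s_ag}$. For any operator $Y$, put $y_g=\tr\Omega_gOY$. The Cauchy--Schwarz inequality and $O^2=I$ give
\[
\tr\Omega_{s_ag}YY^\dagger\ge|y_g|^2,\qquad\tr\Omega_g(O-Y)^\dagger(O-Y)\ge|1-y_g|^2.
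\]
The bracket in Eq.~(\ref{eq:var}) is therefore at least $\sum_g\big[q(s_ag)|y_g|^2/(1-s)+q(g)|1-y_g|^2/s\big]$. By Eq.~(\ref{eq:parallel}),
\begin{equation}\label{eq:classical}
G(O;\rho)\ge\sum_gm\big(q(s_ag),q(g)\big).
\end{equation}
If $O$ is $O_a$ on the second factor, the invariance of $\Omega$ gives $O\Omega_gO=\Omega_{gs_a}$. Then Eq.~(\ref{eq:classical}) holds with $gs_a$ in place of $s_ag$.

We take $q$ to depend only on the length of the reduced word. The use of a broad distribution of lengths is similar to the use of a spread of entanglement in embezzling protocols~\cite{Leung13}. Let $f\ge0$ be smooth and compactly supported in $(0,\infty)$, with $\int f^2=1$. For large $\ell$, give length $j$ a probability $p_j$ proportional to $f(j/\ell)^2$, and spread it uniformly over the $3\cdot2^{j-1}$ words of that length. Then $p_0=p_1=0$ and
\begin{equation}\label{eq:Hq}
H(q)=\ell\int\xi f(\xi)^2\,d\xi+O(\log\ell).
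\end{equation}
A nonempty word has two extensions on the left and two on the right. Summing Eq.~(\ref{eq:classical}) over $a$ thus gives, for either factor,
\[
\G_i(\rho)\ge2\sum_{j\ge1}m(2p_j,p_{j+1}).
\]
Apply Eq.~(\ref{eq:sos}) with $r=2$, $x=2p_j$, $y=p_{j+1}$ and $t'=0$, omitting the terms with $p_j=p_{j+1}=0$. With Eq.~(\ref{eq:values}), it shows that
\[
2\sum_jm(2p_j,p_{j+1})=4\ln2-\sum_jc_j\big(\sqrt{p_j}-\sqrt{p_{j+1}}\big)^2,
\]
where
\[
c_j=8\big(\sqrt{p_j}+\sqrt{p_{j+1}}\big)^2\int_0^1\frac{s(1-s)\,ds}{(1+s)^2\,[2sp_j+(1-s)p_{j+1}]}.
\]
We have $c_j\le32$, and $c_j\to\kappa$ as $p_j/p_{j+1}\to1$. Also $f'=0$ wherever $f=0$. Dominated convergence gives
\begin{equation}\label{eq:Gq}
\G_i(\rho)\ge4\ln2-\frac{\kappa+o(1)}{\ell^2}\int f'(\xi)^2\,d\xi.
\end{equation}

The infimum of $\int(f'^2+\xi f^2)$ over such $f$ is $\zeta$. This is the lowest eigenvalue of $-d^2/d\xi^2+\xi$ on the half-line with Dirichlet boundary condition, and its eigenfunction is $\Ai(\xi-\zeta)$. Optimizing over dilations of $f$, we get
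\[
\inf_f\Big(\int f'^2\Big)\Big(\int\xi f^2\Big)^2=\frac{4\zeta^3}{27}.
\]
Choose $f$ close to this infimum, and take $\ell=(1-\eta)Q/\int\xi f^2$ with $\eta>0$ small. For large $Q$, Eq.~(\ref{eq:Hq}) gives $H(q)\le Q$. Equation~(\ref{eq:Gq}) gives the stated bound, since $4\kappa\zeta^3/27=4K\ln2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree} in Main Text}

\begin{proof}
Fix $0<\zeta_1<\zeta$. We show that for every large $\ell$, all but finitely many triples of a tempered sequence satisfy
\begin{equation}\label{eq:goal}
\G(\rho)\le4\ln2-\frac{\kappa\zeta_1}{\ell^2}+\frac{\kappa}{\ell^3}S(\rho)\quad\text{for all states }\rho.
\end{equation}
With $\ell=3P/(2\zeta_1)$ and $\lambda=\kappa/\ell^3$, the right side equals $4\ln2-4\kappa\zeta_1^3/(27P^2)+\lambda[S(\rho)-P]$. The lemma follows by taking $\zeta_1^3=(1-\delta)\zeta^3$.

\emph{Step 1: a profile.} Fix $\zeta_1<\zeta_2<\zeta_3<\zeta_4<\zeta$. There is a smooth function $v$ on $[0,\infty)$, constant for large arguments, such that
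\begin{equation}\label{eq:riccati}
v(\xi)^2+v'(\xi)\le\xi-\zeta_3.
\end{equation}
To see this, let $v_0(\xi)=\Ai'(\xi-\zeta_4)/\Ai(\xi-\zeta_4)$. It is smooth on $[0,\infty)$ and satisfies $v_0^2+v_0'=\xi-\zeta_4$. The standard Airy asymptotics give $v_0'(\xi)\to0$ as $\xi\to\infty$. Let $\chi$ be smooth with $0\le\chi'\le1$, equal to $\xi$ on $[0,\Xi]$, and constant beyond $\Xi+1$. Then $v=v_0\circ\chi$ satisfies
\[
v^2+v'=\chi-\zeta_4-(1-\chi')\,v_0'(\chi),
\]
which gives Eq.~(\ref{eq:riccati}) for large $\Xi$.

\emph{Step 2: a scalar inequality.} For $h\ge0$, put $r(h)=2-4v(h/\ell)/\ell$. Let $\alpha_h,\beta_h,w_h$ be the values of $\alpha,\beta,w$ at $r(h)$, and let a dot denote $d/dh$. Uniformly in $h$, the first derivatives of these three functions are $O(\ell^{-2})$, and their second derivatives are $O(\ell^{-3})$. Put $\eta=\ell^{-5/2}$. For $x=2^{-h}\in(0,1]$ define
\[
f_1(x)=x(\alpha_h+\eta),\qquad f_2(x)=x(\beta_h-\dot\beta_h+\eta),\qquad f_3(x)=xw_h,
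\]
and let all three vanish at $x=0$. We claim that for large $\ell$, all $x,y\in[0,1]$ and all vectors $t,t'$,
\begin{equation}\label{eq:scalar}
m(x,y)\|t+t'\|^2\le[f_1(x)+f_2(y)]\|t\|^2+[f_2(x)+f_1(y)]\|t'\|^2+2[f_3(x)+f_3(y)]\re\langle t,t'\rangle.
\end{equation}

The claim is symmetric under $(x,t)\leftrightarrow(y,t')$, and both sides are continuous. We may therefore assume $x=2^{-h}$ and $y=zx$, with $z=2^{-\omega}\in(0,1]$. Apply Eq.~(\ref{eq:sos}) with $r=r(h)$, which lies in $[3/2,5/2]$ for large $\ell$. For $r$ in this compact interval, the functions $1/u$ and $1/u'$ are linearly independent in $L^2(s(1-s)\,ds)$, so their Gram matrix is uniformly positive. Moreover $sx+(1-s)y\le x$ and $r-z\ge1/2$. The right side of Eq.~(\ref{eq:sos}) is thus at least $c_0x\,[(1-rz)^2\|t\|^2+\|t'\|^2]$, for an absolute constant $c_0>0$.

It follows that the right side of Eq.~(\ref{eq:scalar}) minus its left side, divided by $x$, is at least
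\begin{equation}\label{eq:rest}
[c_0(1-rz)^2+e_1]\,\|t\|^2+(c_0+e_2)\|t'\|^2-2|e_3|\,\|t\|\|t'\|,
\end{equation}
where
\begin{align*}
e_1&=z(\beta_{h+\omega}-\beta_h-\dot\beta_{h+\omega})+(1+z)\eta,\\
e_2&=z(\alpha_{h+\omega}-\alpha_h)-\dot\beta_h+(1+z)\eta,\\
e_3&=z(w_{h+\omega}-w_h).
\end{align*}
Below, $C$ denotes constants that depend only on $v$. Since $z\omega$ and $z\omega^2$ are bounded, Taylor's theorem gives
\[
e_1\ge\eta-C\ell^{-2}z|\omega-1|-C\ell^{-3},\qquad e_2\ge-C\ell^{-2},\qquad|e_3|\le C\ell^{-2}.
\]
Also $z|\omega-1|=z|\log(2z)|\le C|1-2z|\le C|1-rz|+C/\ell$. By the inequality of arithmetic and geometric means,
\[
C\ell^{-2}|1-rz|\le c_0(1-rz)^2+O(\ell^{-4}),\qquad
2|e_3|\,\|t\|\|t'\|\le\tfrac12c_0\|t'\|^2+O(\ell^{-4})\|t\|^2.
\]
So Eq.~(\ref{eq:rest}) is at least $[\eta-O(\ell^{-3})]\|t\|^2+[c_0/2-O(\ell^{-2})]\|t'\|^2$. This is nonnegative for large $\ell$, which proves Eq.~(\ref{eq:scalar}).

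Next we bound the combination $4f_1+2f_2$. The derivatives of $2\alpha+\beta$ and of $\beta$ with respect to $r$ are $(2-r)\mu''(r)$ and $-r\mu''(r)$. By Eq.~(\ref{eq:values}), with $v$ and $v'$ evaluated at $h/\ell$,
\[
2(2\alpha_h+\beta_h)=4\ln2+\frac{\kappa v^2}{\ell^2}+O(\ell^{-3}),\qquad-2\dot\beta_h=\frac{\kappa v'}{\ell^2}+O(\ell^{-3}).
\]
Using Eq.~(\ref{eq:riccati}) and $\eta=o(\ell^{-2})$, we get for large $\ell$ and all $x\in[0,1]$
\begin{equation}\label{eq:vertex}
4f_1(x)+2f_2(x)\le\gamma_0x-\lambda x\log x,\qquad\gamma_0=4\ln2-\frac{\kappa\zeta_2}{\ell^2}>0,\qquad\lambda=\frac{\kappa}{\ell^3}.
\end{equation}
From now on $\ell$ is fixed.

\emph{Step 3: states on the tree.} The graph on $\Gamma$ with edges $\{g,s_ag\}$ is the 3-regular tree. As in the usual proof of Kesten's norm bound~\cite{Kesten59}, orient it towards a fixed end, so that each vertex has one parent and two children. On $\ell^2(\Gamma)$, let $T_a\ket g=\ket{s_ag}$ if $s_ag$ is the parent of $g$, and $T_a\ket g=0$ otherwise. Then $O_a=\pi_{\rm reg}(s_a)$ satisfies
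\begin{equation}\label{eq:relations}
O_a=T_a+T_a^\dagger,\qquad T_a^2=0,\qquad\sum_aT_a^\dagger T_a=I,\qquad\sum_aT_aT_a^\dagger=2I.
\end{equation}

Consider any Hilbert space carrying operators with these relations, and any finite-rank operator $0\le\tau\le I$ on it. Let $x_i$ be the distinct eigenvalues of $\tau$, including zero, and let $\Pi_i$ be their spectral projections. For each pair with $(x_i,x_j)\ne(0,0)$, apply Eq.~(\ref{eq:scalar}) with $x=x_i$, $y=x_j$ and the Hilbert--Schmidt operators $t=\Pi_iT_a\Pi_j$ and $t'=\Pi_iT_a^\dagger\Pi_j$. Summing over the pairs gives
\[
G(O_a;\tau)\le2\tr f_1(\tau)T_aT_a^\dagger+2\tr f_2(\tau)T_a^\dagger T_a+4\re\tr f_3(\tau)T_a^2.
\]
Now sum over $a$. Equations~(\ref{eq:relations}) and (\ref{eq:vertex}) give
\begin{equation}\label{eq:ontree}
\G(\tau)\le\tr[4f_1(\tau)+2f_2(\tau)]\le\gamma_0\tr\tau-\lambda\tr\tau\log\tau.
\end{equation}
Note that $\tau$ need not be diagonal in the vertex basis.

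\emph{Step 4: finite dimensions.} Put $\gamma_*=4\ln2-\kappa\zeta_1/\ell^2>\gamma_0$. Suppose that Eq.~(\ref{eq:goal}) fails for infinitely many triples. Along a subsequence there are then states $\rho_k$ with
\begin{equation}\label{eq:contra}
\G(\rho_k)>\gamma_*+\lambda S(\rho_k).
\end{equation}
Since $\G\le3$, we have $S(\rho_k)\le3/\lambda$.

Let $\tau_k$ be obtained from $\rho_k$ by deleting the eigenvalues below $1/N$, without normalizing. Its rank is at most $N$, and the deleted weight is at most $\nu=3/(\lambda\log N)$. By concavity, homogeneity and monotonicity of $m$, the terms of $G(O_a;\rho_k)$ whose second eigenvalue was deleted sum to at most $m(1,\nu)$. The same holds for the first eigenvalue, so
\[
\G(\rho_k)\le\G(\tau_k)+6\,m(1,\nu).
\]
Fix $N$ so large that $\nu<1$ and $6\,m(1,\nu)<\gamma_*-\gamma_0$.

Pass to a subsequence on which the rank $N'$ of $\tau_k$ is constant. Write $\tau_k=V_k\Lambda_kV_k^\dagger$, with $V_k$ an isometry on $\mathbb C^{N'}$ and $\Lambda_k$ diagonal. By a diagonal argument, we may assume that $\Lambda_k\to\Lambda$ and that
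\[
\Theta(z)=\lim_kV_k^\dagger\pi_k(z)V_k
\]
exists for all $z\in\mathbb C[\Gamma]$. The sequence is tempered, so $\|\Theta(z)\|\le\|\pi_{\rm reg}(z)\|$. Hence $\Theta$ extends to a unital map on $C^*_r(\Gamma)$. The extension is completely positive. Indeed, every positive matrix over $C^*_r(\Gamma)$ is a norm limit of matrices $z^\dagger z$ with entries in $\mathbb C[\Gamma]$, and these have positive images.

By Arveson's extension theorem~\cite{Paulsen02}, $\Theta$ extends to a unital completely positive map on all bounded operators on $\ell^2(\Gamma)$. By Stinespring's theorem, this map has the form $V^\dagger\varpi(\cdot)V$, with $V$ an isometry and $\varpi$ a unital $*$-representation. The operators $\varpi(T_a)$ and $\varpi(\pi_{\rm reg}(s_a))$ obey Eq.~(\ref{eq:relations}), so Eq.~(\ref{eq:ontree}) applies to $\tau=V\Lambda V^\dagger$.

Because $m(x,0)=0$, the value $\G(\tau_k)$ is a continuous function of $\Lambda_k$ and the three matrices $V_k^\dagger\pi_k(s_a)V_k$. Therefore
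\[
\lim_k\G(\tau_k)=\G(\tau)\le\gamma_0-\lambda\tr\Lambda\log\Lambda\le\gamma_0+\lambda\liminf_kS(\rho_k).
\]
It follows that $\limsup_k[\G(\rho_k)-\lambda S(\rho_k)]\le\gamma_0+6\,m(1,\nu)<\gamma_*$. This contradicts Eq.~(\ref{eq:contra}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pack} in Main Text}

\begin{proof}
For fixed $\rho$, the map $O\mapsto G(O;\rho)$ is a quadratic form. Write $G(O,O';\rho)$ for the associated real bilinear form. Define the skew information~\cite{Hansen08}
\[
\mathcal I(O;\rho)=\tr\rho O^2-G(O;\rho)=\sum_{i,j}|\bra iO\ket j|^2\Big[\frac{x_i+x_j}2-m(x_i,x_j)\Big].
\]
It is nonnegative, and it vanishes exactly when $O$ commutes with $\rho$. In fixed dimension, $G$ and $\mathcal I$ are jointly continuous in the operators and the state. This is because $G$ is obtained by applying the continuous function $m$ to left and right multiplication by $\rho$. Since $O_1'^2=I-\theta^2L^2D^2$, expanding the quadratic form gives
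\begin{equation}\label{eq:penalty}
\frac{\G'(\rho)-1}{\theta^2}=G(J;\rho)+2L\,G(D,J;\rho)-L^2\,\mathcal I(D;\rho)-\theta^{-2}\,\mathcal I(O'_1;\rho).
\end{equation}
The same identity holds when the operators act on one factor of a larger system.

(a) If $\rho$ is block diagonal in $v$, both skew informations vanish. Choose an eigenbasis of $\rho$ with definite labels $v$. The operators $D,\widetilde O_1,\widetilde O_2,\widetilde O_3$ connect disjoint sets of ordered pairs of labels. Hence $G(D,J;\rho)=0$ and $G(J;\rho)=\sum_aG(\widetilde O_a;\rho)$.

(b) Let $h(L,\theta)$ be the maximum over states of Eq.~(\ref{eq:penalty}) minus $\lambda[S(\rho)-P]$. Evaluating at the maximally mixed state bounds it from below, uniformly in $L$ and $\theta$.

Fix $L$ and let $\theta\to0$. Every term except $\theta^{-2}\mathcal I(O'_1;\rho)$ stays bounded, so $\mathcal I(O'_1;\rho)\to0$ along maximizers. Since $O'_1\to Z$, every limit point of the maximizers commutes with $Z$. At such a state $G(D,J;\rho)=0$, because $D$ commutes with $Z$ and $J$ anticommutes with it. Thus
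\[
\limsup_{\theta\to0}h(L,\theta)\le h(L):=\max_{[\rho,Z]=0}\Big\{G(J;\rho)-L^2\,\mathcal I(D;\rho)-\lambda[S(\rho)-P]\Big\}.
\]
Now let $L\to\infty$. By the same argument, every limit point of the maximizers of $h(L)$ commutes with both $Z$ and $D$. The eigenvalues of $Z$ and $D$ together determine $v$, so such a state is block diagonal in $v$. By the proof of (a), it has $G(J;\rho)=\widetilde\G(\rho)$. The hypothesis then gives $\limsup_{L\to\infty}h(L)\le\gamma$. Choosing first $L$ large and then $\theta$ small, we obtain $h(L,\theta)\le\gamma+\eta$.
\end{proof}

\end{document}
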